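# THE VALUE OF A FINITE MARKOV GAME AS A FUNCTION OF THE DISTURBANCE DISTRIBUTION: DISCOUNTED AND AVERAGE CRITERIA

Claude

*Autonomous unpublished manuscript*

We study zero-sum Markov games $x_{t+1}=F(x_t,a_t,b_t,\xi_t)$ with finitely many states, actions and disturbance values, and determine which functions of the disturbance distribution $\theta$ are their values. For every fixed discount factor, a function is a discounted value if and only if it obeys a mean value inequality whose coefficients are bounded and of finite rank and whose slack has finite nonnegative rank. The same functions are the average values of games with a uniformly recurrent state. All of them satisfy Hadamard's lemma along analytic arcs. When the disturbance takes three values, this property, together with continuity and semialgebraicity, is also sufficient. For example, the largest eigenvalue of a symmetric matrix polynomial in $\theta$ is a discounted value, whereas some Lipschitz piecewise rational functions are not.

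*Keywords:* Markov games, value function, empirical estimation, nonnegative rank, semialgebraic functions

*Classification:* 91A15, 14P10

## 1. INTRODUCTION

Players who do not know the distribution of the noise in a stochastic game usually estimate it and solve the estimated game. They thereby evaluate a fixed function, the value as a function of the distribution, at their estimate. The behavior of the resulting error depends on the shape of this function, so it is natural to ask which shapes are possible.

We answer this question for two-person zero-sum games governed by

$$x_{t+1}=F(x_t,a_t,b_t,\xi_t),\qquad t=0,1,\ldots, \tag{1}$$

where the states, the actions and the values of the i.i.d. disturbances range over finite sets. The disturbances have distribution $\theta$, and the rest of the model does not depend on $\theta$.

Our main result (Theorem 4.1) states that $f(\theta)$ is the discounted value of such a game exactly when one can write

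$$K_0(\theta,\mu)\,\big(f(\theta)-f(\mu)\big)=\sum_s K_s(\theta,\mu)\,\big(\theta(s)-\mu(s)\big)-\Sigma(\theta,\mu).$$

Here the $K$'s are bounded kernels of finite rank, $\inf K_0>0$, and $\Sigma$ is a finite sum of products of a nonnegative function of $\theta$ and a nonnegative function of $\mu$. No regularity of $f$ is assumed, and the discount factor does not enter the criterion. The same condition characterizes the average values of games with a uniformly recurrent state (Theorem 5.1).

The criterion can be used in both directions. It shows that the largest eigenvalue of a symmetric matrix is a value. Consequently, the top eigenvalue of any centered Gaussian symmetric matrix occurs as the limit law of an empirical value (Corollary 4.5). It also imposes an algebraic restriction along every analytic arc of distributions (Theorem 6.1). For instance, for integers $m\ge2$, the Lipschitz function $\min\{\theta(2),\theta(1)^m/\theta(2)\}$ is a discounted value if and only if $m$ is even. For three disturbance values we prove that this restriction is the only one beyond continuity and semialgebraicity (Theorem 6.4). We do not prove that last statement for four or more values.

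Our starting point is the work of Luque-Vásquez and Minjárez-Sosa [12]. They approximate games of the form (1) on Borel spaces through the empirical distribution, under regularity hypotheses on the value. Error bounds and limit laws for related control problems appear in [7, 20].

For finite games, semialgebraicity of the value goes back to Bewley and Kohlberg [3]. The closest converse results that we know concern other situations. Mossel and Peres [14] treat finite automata driven by an unknown coin, so there are no players. Lehrer, Solan and Solan [10] treat one player, with the discount factor as the variable. Ashkenazi-Golan, Solan and Zseleva [1] show that the values of one-shot games depending polynomially on one parameter are the continuous piecewise rational functions. See also [15] for algebraic numbers as values.

We borrow three ideas. The determinant formula for the value is due to Attia and Oliu-Barton [2]. Recovering a polytope from a nonnegative factorization of a slack is the method of Yannakakis [19], extended in [8]. The condition along arcs is the strict closure studied by Lipman [11], and our use of blow-ups to test it follows the spirit of [5].

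Section 2 describes the model, and Section 3 collects the assumptions and tools. Sections 4 and 5 treat the discounted and average criteria. Section 6 is devoted to arcs, and Section 7 discusses the scope of the results.

**Notation.** For a finite set $S$, $\mathbb P(S)\subset\mathbb R^S$ is the set of probability vectors, and $\delta_s$ is the unit mass at $s$. The value of a matrix game $G$, in which the row player maximizes, is $\operatorname{val}G$. Inequalities between matrices are entrywise, and $\|\cdot\|$ is the maximum norm. A *Nash* function is an analytic semialgebraic function; standard facts on semialgebraic sets are taken from [6]. The rings of convergent real power series in one and two variables are $\mathbb R\{t\}$ and $\mathbb R\{t,\tau\}$.

## 2. THE GAME MODEL

A *finite model* is a collection

$$\mathcal{GM}:=(X,A,B,S,F,r,x_0).$$

The state space $X$, the action sets $A$ and $B$, and the disturbance space $S$ are finite. The dynamics are $F:X\times A\times B\times S\to X$, the payoff to player 1 is $r:X\times A\times B\to\mathbb R$, and $x_0$ is the initial state. For $\theta\in\mathbb P(S)$, equation (1) gives the transition law

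$$Q_\theta(y\mid x,a,b):=\theta\{s:F(x,a,b,s)=y\}.$$

The players act simultaneously, may randomize, and observe the whole past. The disturbances are the only chance moves.

**Optimality criteria.** For $\alpha\in(0,1)$, the game with payoff $E\sum_t\alpha^tr(x_t,a_t,b_t)$ has a value $V_\alpha^\theta$. By [17], it is the unique solution of

$$V_\alpha^\theta(x)=\operatorname{val}\Big[r(x,a,b)+\alpha\sum_yQ_\theta(y\mid x,a,b)V_\alpha^\theta(y)\Big]_{a,b}. \tag{2}$$

By [13], the game with payoff $\liminf_n n^{-1}E\sum_{t<n}r(x_t,a_t,b_t)$ has the value

$$J^\theta(x)=\lim_{\alpha\uparrow1}(1-\alpha)V_\alpha^\theta(x). \tag{3}$$

Let $\Theta\subset\mathbb P(S)$. We call $f:\Theta\to\mathbb R$ an *$\alpha$-discounted value* if a single finite model satisfies $V_\alpha^\theta(x_0)=f(\theta)$ for all $\theta\in\Theta$. *Average values* are defined in the same way.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

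It is convenient to let $\Theta$ be any nonempty bounded subset of $\mathbb R^k$. A *kernel* is a real function on $\Theta\times\Theta$. It has *finite rank* if it is a finite sum $\sum_jp_j(u)q_j(v)$. It has *finite nonnegative rank* if all $p_j$ and $q_j$ can be taken nonnegative.

The first assumption concerns a function $f:\Theta\to\mathbb R$. The second concerns a model and a set $\Theta\subset\mathbb P(S)$, and is used only for the average criterion.

**Assumption 3.1.** There are bounded kernels $K_0,\ldots,K_k$ of finite rank, with $\inf K_0>0$, such that

$$\Sigma(u,v):=\sum_{i=1}^kK_i(u,v)(u_i-v_i)-K_0(u,v)\big(f(u)-f(v)\big) \tag{4}$$

has finite nonnegative rank.

**Assumption 3.2.** There are a state $\bar x$ and a constant $C\ge1$ such that the expected time to reach $\bar x$ is at most $C$, for every $\theta\in\Theta$, every initial state and every pair of strategies.

**Remark 3.3.** (a) Since $\Sigma\ge0$, Assumption 3.1 makes $f$ Lipschitz, hence bounded.

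(b) A bounded kernel of finite rank has bounded factors. Indeed, in a representation with the fewest terms, the factors are linear combinations of sections of the kernel.

(c) Assumption 3.2 plays the role of the drift and minorization conditions in [12].

**Definition 3.4.** A function $f:\Theta\to\mathbb R$ is *representable* if there are an affine matrix function $M(u)=M_0+\sum_iu_iM_i$ and a constant matrix $P$ with positive entries such that

$$\operatorname{val}[M(u)-f(u)P]=0,\qquad u\in\Theta. \tag{5}$$

For every $u\in\mathbb R^k$, the map $z\mapsto\operatorname{val}[M(u)-zP]$ is decreasing, with slopes between $-\max P$ and $-\min P$. Its unique root extends $f$ to a Lipschitz semialgebraic function on $\mathbb R^k$, and

$$(\min P)\,|f(u)-z|\le\big|\operatorname{val}[M(u)-zP]\big|\le(\max P)\,|f(u)-z|. \tag{6}$$

Scalar multiples of $f$ are representable; for $-f$, use $-M^{\mathsf T}$ and $P^{\mathsf T}$.

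**Remark 3.5.** (Substitution) Suppose that each entry $(a,b)$ of a matrix game is the value of a matrix $G^{ab}$. Then the game has the same value as one matrix whose entries are entries of the $G^{ab}$, arranged in a way that depends only on the sizes. This matrix is the normal form of the game in which the players choose $(a,b)$, observe it, and then play $G^{ab}$.

Consider now a system

$$z_x=\operatorname{val}\Big[R^x+\sum_{y\in X}z_yQ^{xy}\Big],\quad x\in X,\qquad Q^{xy}\ge0,\quad\sum_yQ^{xy}\le\beta<1, \tag{7}$$

where $X$ is finite and the size of the matrices may depend on $x$. Let $\mathbf a$ select a row, and $\mathbf b$ a column, for each $x$. These choices determine a vector $R\in\mathbb R^X$ and a matrix $Q\in\mathbb R^{X\times X}$. Fix $x_0\in X$ and put $D_{\mathbf{ab}}:=\det(I-Q)$. Let $N_{\mathbf{ab}}$ be the same determinant with column $x_0$ replaced by $R$. The following formula is from [2]; we include its short proof.

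**Lemma 3.6.** We have $D\ge(1-\beta)^{|X|}$ and $\operatorname{val}[N-z_{x_0}D]=0$.

Proof. The bound holds because the eigenvalues of $Q$ have modulus at most $\beta$.

Fix $\mathbf b$, and let player 1 draw the rows independently, using optimal mixed actions in (7). Row $x$ of each determinant depends only on the choices at $x$. By multilinearity, the expected payoff is $\bar N-z_{x_0}\bar D$, where the determinants are formed from the averaged data $\bar R,\bar Q$. By Cramer's rule this equals $\bar D(w_{x_0}-z_{x_0})$, where $w=\bar R+\bar Qw$. Optimality gives $z\le\bar R+\bar Qz$, so $z\le w$ and the payoff is nonnegative. The argument for player 2 is symmetric. □

## 4. THE DISCOUNTED GAME

**Theorem 4.1.** Let $S$ be finite, $\emptyset\ne\Theta\subset\mathbb P(S)$, and $\alpha\in(0,1)$. For $f:\Theta\to\mathbb R$, the following are equivalent:

**(a)** $f$ is an $\alpha$-discounted value;

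**(b)** $f$ satisfies Assumption 3.1;

**(c)** $f$ is representable.

In particular, the class of discounted values does not depend on $\alpha$.

The proof rests on two lemmas, both valid on any bounded $\Theta\subset\mathbb R^k$.

**Lemma 4.2.** The following are equivalent:

**(a)** there are polynomial matrices $N(u),D(u)$ and a constant $c>0$ such that $D(u)\ge c$ and $\operatorname{val}[N(u)-f(u)D(u)]=0$ on $\Theta$;

**(b)** $f$ satisfies Assumption 3.1;

**(c)** $f$ is representable.

Proof. Clearly (c) implies (a).

Assume (a). Then $f$ is bounded. Let $\varphi(u)$ and $\psi(u)$ be optimal mixed actions of players 1 and 2 in $G(u):=N(u)-f(u)D(u)$. Since the value is zero,

$$G(u)^{\mathsf T}\varphi(u)\ge0,\qquad-G(v)\psi(v)\ge0.$$

Therefore

$$\begin{aligned}\Sigma(u,v)&:=\varphi(u)^{\mathsf T}\big(G(u)-G(v)\big)\psi(v)\\&=\big\langle G(u)^{\mathsf T}\varphi(u),\psi(v)\big\rangle+\big\langle\varphi(u),-G(v)\psi(v)\big\rangle\end{aligned} \tag{8}$$

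has finite nonnegative rank.

Write $N(u)-N(v)=\sum_iN_i(u,v)(u_i-v_i)$ with polynomial matrices $N_i$, and do the same for $D$. Then $\Sigma$ has the form (4) with

$$\begin{aligned}K_0(u,v)&=\varphi(u)^{\mathsf T}D(u)\psi(v)\ge c,\\K_i(u,v)&=\varphi(u)^{\mathsf T}\big(N_i(u,v)-f(v)D_i(u,v)\big)\psi(v).\end{aligned} \tag{9}$$

These kernels are bounded and have finite rank, so (b) holds.

Now assume (b). Write $\Sigma(u,v)=\langle p(u),q(v)\rangle$ with nonnegative vector functions $p,q$. By Remark 3.3(b), there are bounded vector functions $a,b$ and constant matrices $L_i$ such that

$$K_i(u,v)=a(u)^{\mathsf T}L_i\,b(v),\qquad0\le i\le k.$$

The bilinear form $a^{\mathsf T}L_0b$ is at least $\inf K_0$ on the product of the closed convex hulls of $a(\Theta)$ and $b(\Theta)$. These hulls are compact. Hence they are contained in polytopes $\mathbb A$ and $\mathbb B$ on whose product the form is still positive.

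Put

$$G(u,z):=\sum_{i=1}^ku_iL_i-zL_0,\qquad c(u):=G(u,f(u))^{\mathsf T}a(u).$$

The function $c$ is bounded, say by $\rho$. Identity (4) reads

$$c(u)^{\mathsf T}b(v)-a(u)^{\mathsf T}G(v,f(v))b(v)=\langle p(u),q(v)\rangle.$$

Let $\mathcal L$ be the linear span of the vectors $(a(u),c(u),p(u))$, $u\in\Theta$. By linearity,

$$c^{\mathsf T}b(v)-a^{\mathsf T}G(v,f(v))b(v)=\langle p,q(v)\rangle\quad\text{for all }(a,c,p)\in\mathcal L,\ v\in\Theta. \tag{10}$$

The set

$$\mathbb A':=\{(a,c):a\in\mathbb A,\ \|c\|\le\rho,\ (a,c,p)\in\mathcal L\text{ for some }p\ge0\}$$

is a bounded projection of a polyhedron, hence a polytope. It contains every $(a(u),c(u))$.

Consider the bilinear game in which player 1 chooses $(a,c)\in\mathbb A'$, player 2 chooses $b\in\mathbb B$, and the payoff is

$$a^{\mathsf T}G(u,z)b-c^{\mathsf T}b.$$

Take $z=f(u)$. By choosing $(a(u),c(u))$, player 1 obtains zero against every $b$. By choosing $b(u)$, player 2 makes the payoff nonpositive, by (10). So the value is zero.

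Restricting both players to the vertices of their polytopes gives a matrix game with the same value. Its entries are affine in $(u,z)$, and the coefficient of $-z$ is $a^{\mathsf T}L_0b>0$. This is (5). □

**Lemma 4.3.** Let $f$ be representable and $\beta\in(0,1)$. There are an affine matrix function $M$ and a matrix $\Lambda$ with entries in $\{0,1\}$ such that

$$f(u)=\operatorname{val}[M(u)+\beta f(u)\Lambda],\qquad u\in\Theta. \tag{11}$$

Proof. Scale (5) so that $P\le1$, and let $\mathbf 1$ be the matrix of ones. Then $f(u)$ is a fixed point of

$$T_uz:=\operatorname{val}[M(u)+z(\mathbf 1-P)].$$

By Remark 3.5, $T_u^nz=\operatorname{val}[M^{(n)}(u)+zQ^{(n)}]$, where $M^{(n)}$ is affine and $0\le Q^{(n)}\le(1-\min P)^n$. Choose $n$ so that $Q^{(n)}\le\beta$.

For $c\in[0,1]$ and $|w|\le\eta$, where $\eta>0$, we have

$$cw=\operatorname{val}\big[ew+\eta\sigma(c-e)\big]_{e\in\{0,1\},\,\sigma\in\{-1,1\}}. \tag{12}$$

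Indeed, player 1 obtains $cw$ by giving $e$ the mean $c$, and player 2 concedes exactly $cw$ by giving $\sigma$ the mean $w/\eta$.

Apply (12) to each entry of $f(u)Q^{(n)}$, with $w=\beta f(u)$, $c=Q^{(n)}_{ab}/\beta$, and a constant $\eta>\sup|f|$. One more substitution gives (11). □

Proof of Theorem 4.1. Lemma 4.2 gives the equivalence of (b) and (c).

If (a) holds, equation (2) is a system (7) whose data are polynomial in $\theta$. Lemma 3.6 then gives condition (a) of Lemma 4.2.

Conversely, suppose that $f$ is representable, and take $M,\Lambda$ from Lemma 4.3 with $\beta=\alpha$. Since $M$ is affine, $M(\theta)=\sum_s\theta(s)M(\delta_s)$. Let the actions be the rows and columns of $M$. Let the states be the pairs $(w,e)$, where $e\in\{0,1\}$ and $w$ is $0$ or an entry of some $M(\delta_s)/\alpha$. The payoff in state $(w,e)$ is $w$, and

$$F((w,1),a,b,s):=\big(M(\delta_s)_{ab}/\alpha,\ \Lambda_{ab}\big),\qquad F((w,0),a,b,s):=(0,0).$$

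By (11), the function $(w,e)\mapsto w+ef(\theta)$ solves (2). Thus $V_\alpha^\theta(x_0)=f(\theta)$ for $x_0=(0,1)$. □

**Operations on values.** The following rules will be needed in Section 6.

**Proposition 4.4.** Let $f_1,\ldots,f_l$ be representable on $\Theta$, write $\mathbf f=(f_1,\ldots,f_l)$, and let $g$ be representable on a bounded set $\Theta'\subset\mathbb R^l$.

**(a)** If $\mathbf f(\Theta)\subset\Theta'$, then $g\circ\mathbf f$ is representable. In particular, representable functions are closed under sums, products, maxima, minima, and quotients whose denominator has a positive infimum.

**(b)** Let $m$ be representable. Suppose that at each point either $m>0$ and $\mathbf f/m\in\Theta'$, or $m=0$ and $\mathbf f=0$. Then $m\,g(\mathbf f/m)$, taken as zero in the second case, is representable.

**(c)** If every point of the closure of $\Theta$ has a neighborhood $O$ such that $h$ is representable on $O\cap\Theta$, then $h$ is representable on $\Theta$.

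**(d)** A function that is Nash near a point is representable on a neighborhood of that point.

Proof. (a) Use Lemma 4.3, with $\beta=1/2$, for $g$ and for the $2l$ functions $\pm Cf_j$. The equation for $g\circ\mathbf f$ contains terms $f_jM_j$, which we write as

$$C^{-1}M_j^+\,(Cf_j)+C^{-1}M_j^-\,(-Cf_j).$$

Here $M_j^\pm\ge0$ are the positive and negative parts of $M_j$. For large $C$, the $2l+1$ equations form a system (7) with $\beta=3/4$ and polynomial data. Apply Lemmas 3.6 and 4.2. The listed operations satisfy Lemma 4.2(a) with matrices of size $1\times1$, $2\times1$ or $1\times2$.

(b) Let $(M,P)$ represent $g$. The root $z$ of $\operatorname{val}[mM_0+\sum_jw_jM_j-zP]=0$ is a representable function of $(m,w)$ on bounded sets. It equals $m\,g(w/m)$ when $m>0$ and $w/m\in\Theta'$, and it vanishes at the origin. Apply (a).

(c) Choose finitely many functions $\chi_j(u)=\max\{\rho_j-\|u-u^j\|,0\}$, each supported in one of the neighborhoods, whose sum is positive on the closure of $\Theta$. The corresponding local representations extend to representable functions $h_j$ on $\Theta$. Then $h=\sum_j\chi_jh_j/\sum_j\chi_j$, and (a) applies.

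(d) By the Artin–Mazur theorem [6, Section 8.4], the function is locally the first coordinate of a Nash map $w(u)$ that solves a polynomial system $\Phi(u,w)=0$ with $\partial_w\Phi$ invertible. Subtracting the equations at $u$ and $v$ gives

$$H_1(u,v)(u-v)+H_2(u,v)\big(w(u)-w(v)\big)=0.$$

The entries of $H_1,H_2$ are polynomials in $u,w(u),v,w(v)$, so they have finite rank, and $H_2=\partial_w\Phi$ on the diagonal. On a small neighborhood, Cramer's rule gives (4) with $K_0=\pm\det H_2$ and $\Sigma=0$. □

**Corollary 4.5.** (a) If $L(\theta)$ is a symmetric matrix with polynomial entries, then $\lambda_{\max}(L(\theta))$ is an $\alpha$-discounted value on $\mathbb P(S)$.

(b) Let $Y$ be any centered Gaussian symmetric matrix. There are a finite model and a distribution $\theta$ such that, with $\theta_n$ the empirical distribution of $n$ disturbances,

$$\sqrt n\,\big(V_\alpha^{\theta_n}(x_0)-V_\alpha^\theta(x_0)\big)\Rightarrow\lambda_{\max}(Y).$$

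Proof. (a) We show by induction on the order $d$ that $\lambda_{\max}$ is representable on bounded sets of symmetric matrices. The case $d=1$ is clear.

Let $Z_0$ have trace zero and norm one. Its top eigenvalue has multiplicity $l<d$. Near $Z_0$, the spectral projection associated with the $l$ largest eigenvalues is Nash. Gram–Schmidt orthogonalization gives a Nash $d\times l$ matrix $W(Z)$ with

$$\lambda_{\max}(Z)=\lambda_{\max}\big(W(Z)^{\mathsf T}ZW(Z)\big).$$

By induction and Proposition 4.4(a), (c) and (d), $\lambda_{\max}$ is representable on the compact set of matrices with trace zero and norm one. Part (b) of that proposition removes the condition on the norm. Adding $d^{-1}\operatorname{tr}Z$ removes the condition on the trace.

(b) Let $\theta$ be uniform. The Gaussian limit of $\sqrt n(\theta_n-\theta)$ has rank $|S|-1$, so for large $S$ some linear map $L$ sends it to a matrix distributed as $Y$. Apply (a) to $\mu\mapsto\lambda_{\max}(L(\mu-\theta))$ and use positive homogeneity. □

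## 5. VALUES UNDER THE AVERAGE CRITERION

**Theorem 5.1.** Let $S$ be finite and $\emptyset\ne\Theta\subset\mathbb P(S)$. A function $f:\Theta\to\mathbb R$ is the average value of a finite model satisfying Assumption 3.2 if and only if it satisfies Assumption 3.1. The model can be chosen to return to its initial state within three stages.

Proof. Suppose that $f(\theta)=J^\theta(x_0)$ and that Assumption 3.2 holds. Lemma 3.6, applied to (2), gives

$$\operatorname{val}\Big[N^\alpha(\theta)-(1-\alpha)V_\alpha^\theta(x_0)\,\frac{D^\alpha(\theta)}{1-\alpha}\Big]=0, \tag{13}$$

where $N^\alpha(\theta)$ is polynomial in $(\alpha,\theta)$. Each entry of $D^\alpha$ is $\det(I-\alpha Q)$, with $Q$ the transition matrix of a pure stationary pair.

As $\alpha\uparrow1$, the quotient $\det(I-\alpha Q)/(1-\alpha)$ tends to the sum of the principal minors of $I-Q$ of order $|X|-1$. This sum is polynomial in $\theta$, and its terms are nonnegative.

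Let $\bar Q$ be $Q$ with row and column $\bar x$ deleted. The row sums of the nonnegative matrix $(I-\bar Q)^{-1}$ are expected hitting times of $\bar x$, so they are at most $C$. Hence $\det(I-\bar Q)\ge C^{-|X|}$. Letting $\alpha\uparrow1$ in (13) and using (3), we obtain Lemma 4.2(a).

Conversely, take $M,\Lambda$ from Lemma 4.3 with $\beta=1/3$. Use an initial state $x_0$ with payoff zero, together with finitely many states $(w,e)$ with payoff $w$. The transitions are

$$x_0\longrightarrow\big(3M(\delta_s)_{ab},\Lambda_{ab}\big),\qquad(w,0)\longrightarrow(0,1),\qquad(w,1)\longrightarrow x_0.$$

The game returns to $x_0$ after two or three stages. Put $h(x_0):=0$ and $h(w,e):=w-(2-e)f(\theta)$. By (11),

$$f(\theta)+h(x)=\operatorname{val}\Big[r(x,a,b)+\sum_yQ_\theta(y\mid x,a,b)h(y)\Big]_{a,b}$$

at every state. Summing this relation along the play shows that optimal mixed actions guarantee the average payoff $f(\theta)$ to either player. □

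**Remark 5.2.** Assumption 3.2 cannot be dropped. Consider a chain that pays zero until disturbance $1$ occurs and pays one forever after. Its average value is the indicator of $\{\theta(1)>0\}$, which is not continuous.

## 6. VALUES ALONG ANALYTIC ARCS

For $\gamma=(\gamma_1,\ldots,\gamma_k)\in\mathbb R\{t\}^k$, let $\mathcal H(\gamma)$ be the set of $g\in\mathbb R\{t\}$ for which

$$g(t)-g(\tau)=\sum_ih_i(t,\tau)\big(\gamma_i(t)-\gamma_i(\tau)\big)\quad\text{for some }h_i\in\mathbb R\{t,\tau\}. \tag{14}$$

This is the conclusion of Hadamard's lemma for the composition of $\gamma$ with an analytic function. The set $\mathcal H(\gamma)$ is a ring, and it contains the inverse of each of its elements that is nonzero at $0$.

We say that $f:\Theta\to\mathbb R$ has *property* (H) if the following holds. Whenever $\gamma\in\mathbb R\{t\}^k$ and $\gamma(t)\in\Theta$ for small $t>0$, the function $f(\gamma(t))$ agrees for small $t>0$ with an element of $\mathcal H(\gamma)$. This property is invariant under affine changes of coordinates.

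**Theorem 6.1.** Every representable function has property (H). In particular, this holds for discounted values, and for average values under Assumption 3.2.

Proof. Let $\mathbb K:=\mathbb R\{t\}[1/t]$, ordered by the sign for small $t>0$. The minimax theorem holds over every ordered field [18]. So a matrix game with entries in $\mathbb K$ has its value, and a pair of optimal mixed actions, in $\mathbb K$.

The function $g(t):=f(\gamma(t))$ is bounded and semianalytic, so it has a convergent Puiseux expansion [4]. Suppose that this expansion has a first noninteger exponent $q$, and let $w(t)$ be the polynomial formed by the preceding terms. By (6), $\operatorname{val}[M(\gamma(t))-w(t)P]$ has exact order $t^q$. This is impossible for an element of $\mathbb K$. Hence $g\in\mathbb R\{t\}$.

Now choose optimal mixed actions $\varphi(t),\psi(t)$ over $\mathbb K$ for $M(\gamma(t))-g(t)P$. Their entries are bounded, so they belong to $\mathbb R\{t\}$. Formula (8) gives

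$$\Sigma(t,\tau)=\sum_jp_j(t)q_j(\tau),$$

with analytic factors that are nonnegative for small positive arguments. Since $\Sigma(t,t)=0$, each product $p_jq_j$ vanishes identically. Thus one factor in each term is zero, and $\Sigma\equiv0$. By (9), identity (14) holds with

$$h_i(t,\tau)=\frac{\varphi(t)^{\mathsf T}M_i\,\psi(\tau)}{\varphi(t)^{\mathsf T}P\,\psi(\tau)}.$$

The denominator is positive at the origin, so $h_i\in\mathbb R\{t,\tau\}$. □

States play no further role, and from now on $x,y$ denote plane coordinates. The next lemma is a form of the compatibility of strict closure with blowing up [11].

**Lemma 6.2.** Let $x,w\in\mathbb R\{t\}$, with $x\ne0$ and $x(0)=0$. If $g\in\mathcal H(x,xw)$ and $g(0)=0$, then $g/x\in\mathcal H(x,w)$.

Proof. Setting $\tau=0$ in (14) shows that $g=xg_1$ with $g_1\in\mathbb R\{t\}$. Let a bar denote evaluation at $\tau$. Then (14) can be rearranged as

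$$\bar x\,\big[(g_1-\bar g_1)-h_2(w-\bar w)\big]=(h_1+h_2w-g_1)(x-\bar x).$$

The series $\bar x$ is a unit times a power of the prime $\tau$, and $\tau$ does not divide $x-\bar x$. So $\bar x$ divides the first factor on the right. Cancelling it proves the claim. □

**Example 6.3.** Let $S=\{1,2,3\}$, $x=\theta(1)$ and $y=\theta(2)$. For an integer $m\ge2$, put

$$f_m:=\min\{y,\ x^m/y\},$$

with $f_m=0$ when $y=0$. Where $y^2\ge x^m$, both partial derivatives of $x^m/y$ are bounded by $m$. Thus $f_m$ is Lipschitz and piecewise rational, and along every analytic arc it is given by a convergent power series. Nevertheless, *$f_m$ is a discounted value if and only if $m$ is even.*

For even $m$, we have $f_m=y(b/y)^2$ with $b=\min\{x^{m/2},y\}$, and Proposition 4.4(b) applies.

For odd $m$, take the arc $x=t^4$, $y=t^{2m}(1+t)$, along which $f_m=t^{2m}/(1+t)$. If (H) held, then $(m-1)/2$ applications of Lemma 6.2 would give

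$$\frac{t^2}{1+t}\in\mathcal H\big(t^4,\ t^2(1+t)\big).$$

One more application, now dividing by $t^2(1+t)$, would give

$$\frac1{(1+t)^2}\in\mathcal H\Big(t^2(1+t),\ \frac{t^2}{1+t}\Big).$$

Setting $\tau=0$ in (14) would then yield $(1+t)^{-2}-1=O(t^2)$, which is false.

With three disturbance values, every obstruction is visible along an arc.

**Theorem 6.4.** Let $|S|=3$ and $\alpha\in(0,1)$. For $f:\mathbb P(S)\to\mathbb R$, the following are equivalent:

**(a)** $f$ is an $\alpha$-discounted value;

**(b)** $f$ is the average value of a finite model satisfying Assumption 3.2;

**(c)** $f$ is continuous and semialgebraic and has property (H).

The proof uses two classical facts.

**F.1** (Embedded resolution [9, Chapter 1]) Let $\Delta$ be a nonzero real polynomial in two variables. After finitely many point blow-ups above the origin, $\Delta$ is a unit times a monomial in Nash coordinates at every real point above the origin. We call the least number of blow-ups needed the *depth* of $\Delta$.

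**F.2** (Abhyankar–Jung [16]) Suppose that a monic polynomial with coefficients in $\mathbb C\{x,y\}$ has a discriminant equal to a unit times a monomial. Then it splits over $\mathbb C\{x^{1/n},y^{1/n}\}$ for some $n$.

### 6.1. Proof of Theorem 6.4

By Theorems 4.1, 5.1 and 6.1, it remains to show that (c) makes $f$ representable. Near any point of the triangle $\mathbb P(S)$, its interior is affinely equivalent to one of the cones

$$\mathbb R^2,\qquad\{x>0\},\qquad\{x>0,\ y>0\}. \tag{15}$$

By Proposition 4.4(c) and continuity, it is enough to prove the following claim.

*Let $U$ be a cone in* (15), *and let $O$ be an open ball centered at the origin. If $g$ is continuous and semialgebraic and has property* (H) *on $U\cap O$, then $g$ is representable on $U\cap O'$ for some smaller ball $O'$ centered at the origin.*

The graph of $g$ lies in the zero set of a squarefree polynomial $\Phi(x,y,z)$. Choose a nonzero polynomial $\Delta(x,y)$ that vanishes on the boundary of $U$, and such that the leading coefficient and the discriminant of $\Phi$ in $z$ both divide a power of $\Delta$. We argue by induction on the depth of $\Delta$.

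**Step 1. The function $g$ has a finite limit at the origin.** Suppose that $\liminf g<c<\limsup g$ at the origin. The intersection of $U$ with a ball is connected. Hence, for every small $\varepsilon>0$, there is $u(\varepsilon)\in U$ with

$$\|u(\varepsilon)\|\le\varepsilon^2,\qquad g(u(\varepsilon))=c+\varepsilon.$$

We may choose $u$ semialgebraic. Then $\gamma(t):=u(t^n)$ is analytic for some $n$, and $\gamma(t)=O(t^{2n})$. Setting $\tau=0$ in (14) gives $t^n=O(t^{2n})$, a contradiction.

So the limit exists. It is finite by (H) along a ray, and we denote it by $g(0)$.

**Step 2. Depth zero.** Work in Nash coordinates $(x,y)$ in which $\Delta$ is a unit times a monomial. The boundary of $U$ lies in the axes. Thus, near the origin, $U$ consists of one, two or four open quadrants and the parts of the axes between them.

Take one of these quadrants, which we may assume is the positive one. Let $a$ be the leading coefficient of $\Phi$. Then $ag$ is a root of a monic polynomial whose discriminant is a unit times a monomial. The roots of this polynomial are distinct in the quadrant. By F.2 and continuity, $g$ has there a convergent expansion

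$$g(x,y)=\sum_{i,j\ge-i_0}c_{ij}\,x^{i/n}y^{j/n}.$$

For every small $y_0>0$, property (H) makes $g(t,y_0)$ a power series in $t$. Hence $c_{ij}=0$ unless $i/n$ is a nonnegative integer. The same holds for $j/n$.

Thus $g$ extends from the quadrant to an analytic germ at the origin. This germ satisfies $\Phi=0$, so it is Nash, and it is representable by Proposition 4.4(d).

By continuity, the extensions from adjacent quadrants agree on their common half-axis. Representable functions $g_+$ on $\{x\ge0\}$ and $g_-$ on $\{x\le0\}$ that agree on $\{x=0\}$ are joined by

$$g_+(\max\{x,0\},y)+g_-(\min\{x,0\},y)-g_+(0,y).$$

Applying this formula to each axis interior to $U$ shows that $g$ is representable in the Nash coordinates. Proposition 4.4(a) and (d) transfer this to the original coordinates.

**Step 3. Blowing up.** Suppose that the depth is positive, so that $\Delta(0)=0$. Fix a direction $e^0$ in the closure of $U$, with $\|e^0\|=1$. After exchanging the coordinates if necessary, assume that $e_1^0\ne0$. Put $c:=e_2^0/|e_1^0|$ and

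$$\pi(m,w):=\big(m\operatorname{sign}e_1^0,\ m(c+w)\big),\qquad g_1(m,w):=\frac{g(\pi(m,w))-g(0)}{m}.$$

Near the origin, $\pi^{-1}(U)\cap\{m>0\}$ is the cone $\{m>0\}$ if $e^0\in U$. Otherwise it is the cone $\{m>0,w>0\}$. On this cone, $g_1$ is continuous and semialgebraic.

It also has property (H). For an arc with $m(0)=0$, this follows from Step 1 and Lemma 6.2. For an arc $\gamma$ with $m(0)>0$, it follows from the inclusion $\mathcal H(\pi\circ\gamma)\subset\mathcal H(\gamma)$ and from $1/m\in\mathcal H(\gamma)$.

Finally, $g_1$ is a root of $\Phi(\pi(m,w),g(0)+mz)$. The leading coefficient and discriminant of this polynomial are the pullbacks of the old ones, multiplied by powers of $m$. Since $m$ divides $\Delta\circ\pi$, both divide a power of $\Delta\circ\pi$. Moreover, $\Delta\circ\pi$ vanishes on the boundary of the new cone. It has smaller depth than $\Delta$, because $\pi$ is a chart of the blow-up of the origin.

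By induction, $g_1$ is representable near the origin of its cone.

**Step 4. Blowing down.** For $e\in U$ with $\|e\|=1$, and small $m>0$, put

$$\tilde g(m,e):=\frac{g(me)-g(0)}{m}.$$

Near $(0,e^0)$,

$$\tilde g(m,e)=|e_1|\;g_1\Big(m|e_1|,\ \frac{e_2}{|e_1|}-c\Big),$$

which is representable by Step 3 and Proposition 4.4(a). The set of directions $e^0$ is compact. Therefore Proposition 4.4(c) makes $\tilde g$ representable on

$$\{(m,e):0<m<\delta,\ e\in U,\ \|e\|=1\}$$

for some $\delta>0$. With $m=\|u\|$, we have

$$g(u)=g(0)+m\,\tilde g\Big(\frac{m^2}{m},\frac um\Big).$$

Proposition 4.4(b) now proves the claim, and with it the theorem. □

## 7. CONCLUDING REMARKS

Our results require finitely many states and actions, so they do not cover the Borel state spaces and unbounded payoffs of [12]. Finiteness of the disturbance space is then no further restriction. If $S$ is a Borel space and $F$ is measurable, the maps $F(\cdot,\cdot,\cdot,s)$ take only finitely many forms. The value therefore depends on $\theta$ only through the probabilities of a finite measurable partition of $S$.

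The constructions prove existence and are not economical. Passing to the vertices of a polytope, and taking normal forms repeatedly, can greatly increase the number of actions. The relation between the ranks in Assumption 3.1 and the smallest model with a given value remains to be determined.

Theorems 4.1, 5.1 and 6.1 hold for any finite number of disturbance values. The proof of Theorem 6.4 uses the fact that point blow-ups resolve plane curves, which has no analogue for hypersurfaces in higher dimensions. We leave open whether continuity, semialgebraicity and property (H) imply Assumption 3.1 when $|S|\ge4$.
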